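# Lossless Rounding with Few Copies of Each Bin: A Dichotomy for Minor-Closed Separable Assignment Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *separable assignment problem* (SAP), every bin has its own downward-closed family of feasible sets of items, and the value of an item depends on the bin that receives it. When the bins are knapsacks, the rounding of Shmoys and Tardos recovers the entire optimum with two copies of each bin. We ask which other packing constraints admit a theorem of this kind.

A *minor* of a constraint is obtained by deleting and merging items. The *cache* $K(k,s)$ has $k$ types of $s$ items each and accepts items of one type only. We prove the following.

1. If no bin has a $K(k,s)$ minor, the configuration LP can be rounded with no loss of value using $O(k+\log s\log\log s)$ copies of each bin. Some such instances need $\Omega(k+\log s)$ copies.
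2. If, in addition, $k$ and $s$ are fixed and each bin has a polynomial-time feasibility test and constant-factor single-bin algorithm, then the optimal value can be reached in expected polynomial time with a constant number of copies.
3. If bins may be arbitrary caches, then for all constants $c$ and $\epsilon>0$ it is NP-hard to obtain a $1-e^{-c}+\epsilon$ fraction of the optimum with $c$ copies.

Thus a minor-closed class of constraints admits lossless rounding with a constant number of copies if and only if it excludes a cache. As one application, we obtain a randomized constant-factor approximation, in any dimension, for assigning nonnegative vector jobs to unrelated machines so as to minimize the largest Euclidean norm of a machine's load.

## 1 Introduction

Fleischer, Goemans, Mirrokni and Sviridenko [8] introduced the separable assignment problems. A *packing constraint* $(E,\mathcal I)$ consists of a finite set $E$ and a family $\mathcal I$ of *feasible* subsets. The family is closed under taking subsets, and we assume that it contains the empty set and all singletons.

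An instance of SAP has a set $U$ of $n$ bins and a set $H$ of $m$ items. Bin $i$ has a packing constraint $(E_i,\mathcal I_i)$ with $E_i\subseteq H$, and a nonnegative integer value $f_{ij}$ for each $j\in E_i$. We write OPT for the largest total value of disjoint feasible sets, one per bin. The *single-bin subproblem* asks for a feasible set of maximum weight in one bin.

Two special cases are central to [8].

*Generalized Assignment (*GAP*):* Each bin is a knapsack with its own item sizes.

*Distributed Caching (*DCP*):* Items are requests of various types, and a bin must store a type in order to serve its requests. In the simplest case, a bin has room for one type and has no other limit.

The algorithm of [8] treats the two alike and guarantees $1-\frac1e$ for both. They behave very differently once a bin may be used more than once. For GAP, two copies of each bin suffice to collect all of OPT [21]. For caching, no constant number of copies is enough for an efficient algorithm, unless P $=$ NP (Theorem 4.1). We show that, among classes of constraints closed under deleting and merging items, caching is the only source of this difference.

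**Our Results.** Let $\chi(A)$ be the least number of feasible sets that cover $A$. A *$c$-fold assignment* consists of disjoint sets $A_i\subseteq E_i$ with $\chi_i(A_i)\le c$ for every bin $i$. Bins are copied, but each item is still used at most once.

A *minor* of $(E,\mathcal I)$ is specified by pairwise disjoint nonempty feasible sets $X_e$, $e\in E'$. Its items are the indices $e$, and a set $T\subseteq E'$ is feasible when $\bigcup_{e\in T}X_e\in\mathcal I$. Classes defined by a condition on total resource consumption are closed under minors, since a merged item consumes the sum of what its parts consume.

For $k,s\ge2$, the *cache* $K(k,s)$ has ground set $[k]\times[s]$. A set is feasible when all its elements have the same first coordinate, called their *type*.

Let LP denote the value of the configuration LP of [8], recalled in Section 3. Logarithms inside $O(\cdot)$ are taken to be at least 1.

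THEOREM 1.1. *Suppose that no bin has a $K(k,s)$ minor.*

*(a) There is a $c$-fold assignment of value at least* LP*, with $c=O(k+\log s\log\log s)$.*

*(b) Fix $k$, $s$ and $0<\beta\le1$. Suppose that each bin has a feasibility test and a $\beta$-approximation for the single-bin subproblem, both deterministic and polynomial-time. Then a randomized algorithm finds, in expected polynomial time, a $c$-fold assignment of value at least* OPT*, with $c=O\big((k+\log s)\log(ks)/\beta^2\big)$.*

The bound on the number of copies holds for every bin simultaneously and does not depend on $n$ or $m$. The constraints need not be linear or convex, and the algorithm sees them only through the two subroutines. Part (a) is optimal up to a factor $O(\log\log s)$, by Theorem 4.2.

THEOREM 1.2. *Let $\mathcal C$ be a class of packing constraints closed under minors and isomorphism, and consider instances whose bins lie in $\mathcal C$.*

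*(a) If some cache is not in $\mathcal C$, then Theorem 1.1 applies with $k$ and $s$ depending only on $\mathcal C$.*

*(b) If every cache is in $\mathcal C$, then for every $c$ there is an instance with no $c$-fold assignment of value* LP *or more. Moreover, for all constants $c$ and $\epsilon>0$, it is NP-hard to find a $c$-fold assignment of value at least $(1-e^{-c}+\epsilon)\mathrm{OPT}$, even when the single-bin subproblem can be solved exactly in polynomial time.*

Section 3.2 applies Theorem 1.1 to $d$-dimensional knapsacks, where $O(\log d\log\log d)$ copies suffice. It also treats $\ell_p$-norm capacities, where the number of copies does not depend on the dimension.

Our results do not improve the approximation ratio with a single copy of each bin. Also, closure under minors is needed for the converse: partition matroids contain all caches as minors, yet their LP is integral.

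**Previous Work.** Given a $\beta$-approximation for one bin, Fleischer et al. [8] obtain the ratio $(1-\frac1e)\beta$ for SAP. Calinescu, Chekuri, Pál and Vondrák [3] improve this to $1-e^{-\beta}-\epsilon$, and a faster algorithm appears in [10]. Feige and Vondrák [7] exceed $1-\frac1e$ slightly for GAP.

With $c$ copies, repeating the rounding of [8] gives $(1-e^{-c})\mathrm{LP}$. The lossless results known to us, such as that of Shmoys and Tardos [21], depend on the explicit form of the constraint. For $d$-dimensional loads, Harris and Srinivasan [11] assign all items while enlarging the capacities by a factor $O(\log d/\log\log d)$. This does not give few copies, since a set that fits in doubled capacities may need $\Omega(\sqrt d)$ of them. For identical bins, Bansal, Caprara and Sviridenko [2] exploit the fact that the items left over by sampled configurations are cheap to pack. They establish this property, subset obliviousness, for particular problems. We derive a related property from the excluded minor alone.

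Our proof has two parts. The first shows that, up to a bounded number of copies, a bin without a cache minor is controlled by a one-dimensional knapsack (Theorem 2.1). This is analogous to the theorem of Kalton and Roberts [12] that a uniformly exhaustive submeasure is equivalent to a measure. We borrow their idea of splitting nearly disjoint sets into exactly disjoint pieces, and implement it by the orientation argument of cuckoo hashing [20].

The second part thins the LP solution gradually and uses the knapsacks to repair the damage. Gradual thinning with the Lovász Local Lemma appears in Leighton, Lu, Rao and Srinivasan [16], Feige [6], and Bamas, Garg and Rohwedder [1]. Thinning with repairs is the basis of Varadarajan's quasi-uniform sampling [22]. We compute the knapsacks by the round-or-cut method of Carr, Fleischer, Leung and Phillips [4].

**Notation.** We write $P$ for the convex hull of the indicator vectors of the feasible sets, and $\pi(A)=\sum_{j\in A}\pi_j$. A *fractional cover* of $A$ puts nonnegative weights on feasible sets so that every item of $A$ receives weight at least 1. The least total weight of such a cover is $\chi_f(A)$.

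## 2 Bins without a Cache Minor

Fix a packing constraint $(E,\mathcal I)$ with no $K(k,s)$ minor, and put

$$h=\binom k2s^2,\qquad b=4h,\qquad q=\lceil\log_2(2b^2)\rceil,\qquad C=42k+800q .$$

Thus $q=O(\log(ks))$ and $C=O(k+\log s)$. This section proves the following structure theorem.

THEOREM 2.1. *For every $x\in P$ there are sizes $\pi_j\in[0,1]$, $j\in\operatorname{supp}x$, such that*

$$\sum_j\pi_jx_j^{\,q}\le C\qquad\text{and}\qquad\chi(A)\le C+\pi(A)\quad\text{for all }A\subseteq\operatorname{supp}x .$$

*In particular, $\pi(A)<1$ implies $\chi(A)\le C$.*

**Merging Feasible Sets.** The excluded minor is used only in the next lemma.

LEMMA 2.1. *Let $Y_a(u)$, for $a\in[\nu]$ and $u\in[b]$, be pairwise disjoint sets such that $\bigcup_uY_a(u)$ is feasible for each $a$. Then all but at most $k-1$ of the indices $a$ can be matched in pairs so that, for each pair $\{a,a'\}$, the set $Y_a(u)\cup Y_{a'}(u)$ is feasible for at least $3b/4$ values of $u$.*

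*Proof.* Take a maximal matching with this property, and suppose that the indices $1,\dots,k$ are unmatched. For any two of them, $Y_a(u)\cup Y_{a'}(u)$ is infeasible for more than $h$ values of $u$.

There are exactly $h$ pairs $e=\{(a,t),(a',t')\}$ of elements of $[k]\times[s]$ with $a\ne a'$. We can therefore greedily choose distinct values $u(e)$ such that $Y_a(u(e))\cup Y_{a'}(u(e))$ is infeasible. Define

$$X_{a,t}=\bigcup_{e\ni(a,t)}Y_a(u(e)).$$

These sets are pairwise disjoint, and $\bigcup_tX_{a,t}$ is feasible for each $a$. For $a\neq a'$, the set $X_{a,t}\cup X_{a',t'}$ is infeasible, which also shows that no $X_{a,t}$ is empty. This is a $K(k,s)$ minor, a contradiction. ∎

An *$M$-layering* consists of disjoint sets $E^0,\dots,E^L\subseteq E$, with $L\ge1$, together with a partition of each $E^\ell$ into at most $M2^\ell$ feasible sets. Layers may be empty.

Let $\Omega=[b]^{2L}$. A *block of height $r$* is the set of all $\omega\in\Omega$ with a given prefix of length $2L-r$. The blocks form a $b$-ary tree. A family $(B^\omega)_{\omega\in\Omega}$ of subsets of $\bigcup_\ell E^\ell$ is *scattered* if, for every $\ell$, each item of $E^\ell$ lies in at most one $B^\omega$ within each block of height $2\ell$.

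LEMMA 2.2. *The members of a scattered family can be partitioned into feasible sets so that the average number of parts is at most $k+5M$.*

*Proof.* For a block $Q$ of height $r$, let $B(Q)$ consist of the items of $\bigcup_{\omega\in Q}B^\omega$ that lie in layers with $2\ell\ge r$. We partition the sets $B(Q)$ from the root downward. At the root we use the given partition of $E^L$, restricted to $B(\Omega)$.

Suppose that $Q$ has height $r\ge1$ and that $B(Q)$ has parts $Y_1,\dots,Y_\nu$. Since the family is scattered, each item of $B(Q)$ occurs in exactly one child of $Q$. Let $Y_a(u)$ be the portion of $Y_a$ that occurs in child $u$, and take the matching of Lemma 2.1.

Child $u$ inherits the parts $Y_a(u)$ and merges each matched pair whose union is feasible. If $r-1=2\ell$, it also receives at most $M2^\ell$ new parts, obtained by restricting the partition of $E^\ell$.

There are at least $(\nu-k+1)/2$ pairs, and each is merged in at least three quarters of the children. Let $\nu_r$ be the average number of parts at height $r$. Then

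$$\nu_{r-1}-(k-1)\le\tfrac58\big(\nu_r-(k-1)\big)+\begin{cases}M2^\ell&\text{if }r-1=2\ell,\\0&\text{otherwise.}\end{cases}$$

Since $\nu_{2L}\le M2^L$, we get

$$\nu_0\le k-1+M\sum_{\ell\ge0}2^\ell\left(\tfrac58\right)^{2\ell}=k-1+\tfrac{32}7M .$$

At height 0 we have $B(\{\omega\})=B^\omega$, so this proves the lemma. ∎

**Sparse Random Sets.** The next lemma restricts only the marginals of a random set. Its items may be correlated in any way.

LEMMA 2.3. *Given an $M$-layering, let $A$ be a random subset of $\bigcup_\ell E^\ell$ with $\Pr[j\in A]\le2^{-q\ell}$ for all $\ell$ and $j\in E^\ell$. Then $\mathbf E[\chi(A)]\le2k+10M$.*

*Given a sample of $A$, a source of independent samples and a feasibility test, a partition with at most this expected number of parts can be found in expected time polynomial in $|E|$ and $|\Omega|$.*

*Proof.* Consider the infinite $|\Omega|$-regular tree. Place an independent copy $A^e$ of $A$ on every edge $e$. Independently, let every vertex label its incident edges by a uniformly random bijection with $\Omega$.

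Fix $j\in E^\ell$. Split each vertex $v$ into *nodes* $(v,Q)$, one for each block $Q$ of height $2\ell$. The node $(v,Q)$ keeps the edges whose label at $v$ lies in $Q$. The result is a forest of degree $b^{2\ell}$. Let $G_j$ be the subforest of edges $e$ with $j\in A^e$.

If $\ell=0$, each component of $G_j$ has at most one edge. If $\ell\ge1$, edges are retained independently with probability at most $2^{-q\ell}\le b^{-2\ell}/2$. The component of a given retained edge then has at most $1+2\sum_{d\ge1}2^{-d}=3$ edges in expectation. So all components are almost surely finite.

Root each component at a uniformly random node, and give each edge to its end farther from the root. Every node receives at most one edge.

For an edge $e$ at a vertex $v$, let $B^{v,e}$ be the set of items $j\in A^e$ for which $G_j$ gives $e$ to its end at $v$. If $e=vv'$, then $A^e$ is the disjoint union of $B^{v,e}$ and $B^{v',e}$. The family $(B^{v,e})_{e\ni v}$, indexed by the labels at $v$, is scattered.

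Partition this family by Lemma 2.2, and let $\nu(v,e)$ be the number of parts of $B^{v,e}$. The distribution of the whole construction is invariant under automorphisms of the tree. Hence $\mathbf E[\nu(v,e)]$ is the same for all edges $e$ at $v$, and so is at most $k+5M$. Adding the bounds for the two ends of $e$ proves the first statement.

For the second, put the given sample on one edge $vv'$ and generate the rest of the tree only as needed. We need the copies on the edges at $v$ and $v'$, and for each item the components through those edges. These components have constant expected size, and exploring a node takes at most $|\Omega|$ samples. The construction in Lemma 2.2 uses polynomially many feasibility tests. ∎

**Covering by Feasible Sets.** As a first consequence, the covering LP of a single constraint has bounded integrality gap.

THEOREM 2.2. *If a nonempty set $A$ has a fractional cover of weight $K$, then $\chi(A)\le4k+40qK$. For fixed $k$ and $s$, given the cover and a feasibility test, a partition of $A$ into at most $8k+80qK$ feasible sets can be found in expected polynomial time.*

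*Proof.* We may assume $1\le K\le|A|$. Normalize the cover to a distribution, so that a random set contains each item of $A$ with probability at least $1/K$. Draw two independent sequences of independent random sets. Let $t(j)$ and $t'(j)$ be the first positions at which $j$ appears in them. As in the rounding of Kleinberg and Tardos [14], an item goes to whichever set reaches it first:

$$A_1=\{j\in A:t(j)\le t'(j)\},\qquad A_2=\{j\in A:t'(j)\le t(j)\}.$$

Condition on the first sequence and put $M=\lceil qK\rceil$. The sets

$$E^\ell=\{j\in A:\ M(2^\ell-1)<t(j)\le M(2^{\ell+1}-1)\},$$

each partitioned by the value of $t(j)$, form an $M$-layering. For $j\in E^\ell$,

$$\Pr[j\in A_1]\le(1-1/K)^{t(j)-1}\le e^{-M\ell/K}\le2^{-q\ell}.$$

Lemma 2.3 gives $\mathbf E[\chi(A_1)]\le2k+10M$. The same holds for $A_2$, so $\chi(A)\le4k+20M\le4k+40qK$.

With probability at least $0.9$, all the numbers $t(j)$ and $t'(j)$ are at most $\lceil K\ln(20|A|)\rceil$. Otherwise we abandon the trial. In a trial that is not abandoned, $2^L=O(\log|A|)$, so $|\Omega|\le2^{qL}$ is polylogarithmic in $|A|$. Independent samples of $A_1$ are obtained by redrawing the second sequence, and symmetrically for $A_2$. By Markov's inequality, a trial produces at most $8k+80qK$ parts with probability at least $0.4$. We repeat until one does. ∎

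*Proof of Theorem 2.1.* Let $E^\ell=\{j:2^{-\ell-1}<x_j\le2^{-\ell}\}$. This set has a fractional cover of weight $2^{\ell+1}$. By Theorem 2.2, these sets form an $M$-layering with $M=4k+80q$. Note that $2k+10M=C$.

Consider the following linear program, with a variable $p_A$ for each $A\subseteq\operatorname{supp}x$:

$$\max\Big\{\sum_Ap_A\chi(A)\ :\ \sum_Ap_A=1,\quad\sum_{A\ni j}p_A\le x_j^{\,q}\ \ \forall j,\quad p\ge0\Big\}.$$

By Lemma 2.3 its value is at most $C$. Duality gives a number $\alpha$ and sizes $\pi\ge0$ such that $\alpha+\sum_j\pi_jx_j^q\le C$ and $\chi(A)\le\alpha+\pi(A)$ for all $A$. Taking $A=\emptyset$ shows that $\alpha\ge0$, and both claimed inequalities follow.

Finally, replace each $\pi_j$ by $\min(\pi_j,1)$. The inequalities remain valid, because an item with $\pi_j>1$ can be packed alone. ∎

## 3 LP-Based Algorithms

### 3.1 Separable Assignment Problems

**Formulation.** Written in terms of its marginals, the configuration LP of [8] is

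$$\mathrm{LP}=\max\Big\{\sum_{i,j}f_{ij}x_{ij}\ :\ x_i\in P_i\ \ \forall i\in U,\quad\sum_ix_{ij}\le1\ \ \forall j\in H\Big\},\tag{3.1}$$

where $x_{ij}=0$ for $j\notin E_i$. Each $x_i$ comes with a decomposition into feasible sets. A *draw* of bin $i$ is a random set from this decomposition. Throughout Section 3.1, no bin has a $K(k,s)$ minor.

**Rounding the Fractional Solution.** We first ignore the values. Let $C'\ge C$ be an integer. The existence proof uses $C'=C$, and the algorithm uses a larger value.

THEOREM 3.1. *Let $x_i\in P_i$ for all $i$, and let $J$ be a set of items with $\sum_ix_{ij}\ge1$ for all $j\in J$. Then there is a $c_0$-fold assignment that sends every $j\in J$ to a bin with $x_{ij}>0$, where $c_0=O(C'+q\log C')$.*

We will sample repeatedly, and an item that loses too much coverage will be charged to one of its bins. The next lemma keeps the charges small for all bins at once. It assumes no bound on the number of bins that interact with a given bin.

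LEMMA 3.1. *There is an absolute constant $D_0$ such that the following holds for $D\ge D_0$. Let $Z_i$, $i\in U$, be independent random variables with finite ranges. Consider finitely many* claims*. Each claim $\gamma$ has*

- *a nonempty set $U(\gamma)$ of at most $D$ bins;*
- *a size $\mu_{i\gamma}\ge0$ in each bin $i\in U(\gamma)$;*
- *a* failure *event, determined by $(Z_i)_{i\in U(\gamma)}$, of probability at most $D^{-13}$.*

*Suppose that $\sum_{\gamma:\,i\in U(\gamma)}\mu_{i\gamma}\le D$ for every bin $i$. Fix as the* owner *of each claim a bin of $U(\gamma)$ in which its size is smallest. Then there is an outcome in which, for every bin, the failed claims that it owns have total size less than 1.*

*Such an outcome can be found in expected polynomial time, provided that the sizes are rational, the $Z_i$ can be sampled efficiently, and the failure probabilities conditional on any subset of the $Z_i$ can be computed in polynomial time.*

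The proof is in Section 5.1.

*Proof of Theorem 3.1.* Discard the items outside $J$. Put

$$\epsilon_N=5N^{-1/8},\qquad D_N=4C(3N)^{q+1}.$$

Let $N^*$ be the least power of 16 such that every $N\ge N^*$ satisfies

$$N\ge10^8,\qquad N^{3/8}\ge17C',\qquad D_N\ge D_0,\qquad e^{-N^{1/4}/32}\le D_N^{-13}.\tag{3.2}$$

Since $q\le C\le C'$, the number $N^*$ is bounded by a polynomial in $C'$. For $N\ge N^*$ we have $\epsilon_N\le\frac12$ and $\epsilon_{N/16}\ge\epsilon_N+2N^{-1/8}$.

Each bin $i$ keeps a list of feasible sets and a set $W_i$ of *retired* items. An item is *active* if it lies in no $W_i$, and only active items occur in the lists. Let $u_{ij}$ be the number of sets in the list of bin $i$ that contain $j$. At *scale* $N$, a power of 16, we require the following.

- (I1) Every list has at most $(2+\epsilon_N)N$ sets.
- (I2) Every active item $j$ has $\sum_iu_{ij}\ge(1-\epsilon_N)N$.
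- (I3) If $u_{ij}>0$, then $x_{ij}>0$. If $u_{ij}\ge\sqrt N$, then $u_{ij}\le4Nx_{ij}$.

Each bin uses two size vectors from Theorem 2.1. The vector $\sigma_i$ belongs to $x_i$ and is fixed throughout. The vector $\pi_i$ belongs to the point $(u_{ij}/(3N))_j$, which lies in $P_i$ by (I1), and is chosen afresh at each scale. To leave room for the algorithm, we use the first inequality of Theorem 2.1 only with $2C$ in place of $C$.

*Start.* Let each list consist of $2N$ independent draws, and let all $W_i$ be empty. By Chernoff bounds, (I2) fails for a given item with probability at most $e^{-N/4}$, and (I3) fails for a given pair with probability at most $e^{-\sqrt N/6}$. So for a suitable scale $N=O(N^*+\log^2(nm))$ with $N\ge N^*$, all the invariants hold with probability at least $\frac12$.

*From scale $N>N^*$ to scale $N/16$.* Put $g=\sqrt N$. Call a pair $(i,j)$ *heavy* if $u_{ij}\ge g$, and *light* if $0<u_{ij}<g$.

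Each heavy pair forms a *heavy claim* by itself. For each item, group its light pairs greedily into *light claims*, each having at least $g$ and fewer than $2g$ occurrences in total. Fewer than $g$ occurrences of the item are left in no claim. For a claim $\gamma$, let $U(\gamma)$ be its set of bins and $u_\gamma$ its number of occurrences, and set

$$\tau_\gamma=\big\lfloor(1-N^{-1/8})\,u_\gamma/16\big\rfloor .$$

Each bin pads its list with at most 15 empty sets and divides it into groups of 16. It keeps one uniformly random set from each group, independently. Let $Z_i$ record the choices of bin $i$.

A claim *fails* if fewer than $\tau_\gamma$ of its occurrences are kept. The number kept is a sum of independent indicators with mean $u_\gamma/16\ge g/16$. The failure probability is therefore at most $e^{-N^{1/4}/32}\le D_N^{-13}$.

A light claim of item $j$ has size $\pi_{ij}$ in bin $i$. A heavy claim $(i,j)$ has size $N\sigma_{ij}$. By (I3), heavy pairs satisfy $x_{ij}\ge1/(4g)\ge1/(3N)$. Consequently,

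$$\sum_j\pi_{ij}\le2C(3N)^q,\qquad\sum_{j:\,(i,j)\text{ heavy}}\sigma_{ij}\le2C(3N)^q .\tag{3.3}$$

Each pair lies in at most one claim, so the total size in any bin is at most $D_N$. Also $|U(\gamma)|<2g\le D_N$. Fix the outcome given by Lemma 3.1.

Let $R_i$ be the set of items of the failed light claims owned by bin $i$. Let $W_i'$ be the set of items of its failed heavy claims. Then

$$\pi_i(R_i)<1,\qquad\sigma_i(W_i')<1/N .\tag{3.4}$$

In particular, $R_i$ can be partitioned into at most $C'$ feasible sets. We update the state as follows.

1. The new list of bin $i$ consists of the kept sets together with $g$ copies of each part of $R_i$. Every claim $\gamma$, other than a failed heavy one, now has at least $\tau_\gamma$ occurrences in the lists of $U(\gamma)$.
2. Delete items from listed sets until each such claim has exactly $\tau_\gamma$ occurrences. Delete all occurrences of pairs that belong to no claim.
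3. Add $W_i'$ to $W_i$, and delete the retired items from all lists.

We check the invariants at scale $N/16$, using (3.2). A new list has length at most

$$(2+\epsilon_N)\frac N{16}+1+C'g\le\Big(2+\epsilon_N+\frac{17C'}g\Big)\frac N{16}\le(2+\epsilon_{N/16})\frac N{16},$$

which gives (I1).

Next, $\tau_\gamma\ge(1-N^{-1/8}-16/g)\,u_\gamma/16$, and the claims of an item have $\sum_\gamma u_\gamma\ge(1-\epsilon_N-1/g)N$. An item that is still active therefore has at least

$$\Big(1-\epsilon_N-N^{-1/8}-\frac{17}g\Big)\frac N{16}\ge(1-\epsilon_{N/16})\frac N{16}$$

occurrences, which gives (I2).

For (I3), no new pair acquires an occurrence. A pair that was light now has fewer than $g/8<\sqrt{N/16}$ occurrences. A pair that was heavy has at most $u_{ij}/16\le4(N/16)x_{ij}$.

*The last step, at scale $N=N^*$.* By (I2), we can choose $N/2$ occurrences of each active item $j$. Create one claim $\gamma$ for $j$, where $U(\gamma)$ is the set of bins holding these occurrences, and give it the sizes $\pi_{ij}$.

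Pad every list with empty sets to length $3N$. Let $Z_i$ consist of $T=\lceil78\ln D_N\rceil$ independent uniform entries of the list of bin $i$. The claim fails if no set selected by a bin of $U(\gamma)$ contains $j$. This has probability at most $e^{-T/6}\le D_N^{-13}$.

By the first bound in (3.3), Lemma 3.1 applies again. It gives an outcome in which, for every bin $i$, the set $R_i$ of items of the failed claims owned by $i$ satisfies $\pi_i(R_i)<1$.

Bin $i$ now takes its $T$ selected sets, this last set $R_i$, and $W_i$. Every item of $J$ is taken by some bin with $x_{ij}>0$, and we remove duplicates. By (3.4), $\sigma_i(W_i)\le\sum_N1/N<1$, where the sum is over the scales used. Hence $R_i$ and $W_i$ each need at most $C'$ feasible sets. The total is $T+2C'=O(C'+q\log C')$. ∎

**Preserving the Value.** The values can be restored at the cost of a constant factor in the number of copies.

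LEMMA 3.2. *Every feasible solution $x$ of (3.1) can be rounded to a $(2c_0+2)$-fold assignment of value at least $\sum_{i,j}f_{ij}x_{ij}$. Apart from one application of Theorem 3.1, the rounding takes polynomial time.*

*Proof.* For $t\ge0$, let $z_j(t)=\sum_{i:f_{ij}>t}x_{ij}$. Let $\phi_j$ be the least $t\ge0$ with $z_j(t)\le\frac12$, and let $J=\{j:\phi_j>0\}$. For $j\in J$, the bins with $f_{ij}\ge\phi_j$ hold more than half a unit of $j$.

Take two duplicates of each bin $i$. Give each the vector $x_i$ restricted to the items $j\in J$ with $f_{ij}\ge\phi_j$. Theorem 3.1 then sends every $j\in J$ to a bin where its value is at least $\phi_j$, using $2c_0$ copies of each bin.

In addition, let each bin make two independent draws from the original $x_i$. Give every item to the best bin that holds it. For $t\ge\phi_j$, some bin with $f_{ij}>t$ draws $j$ with probability at least $1-e^{-2z_j(t)}\ge z_j(t)$, because $z_j(t)\le\frac12$. The expected value of item $j$ is thus at least

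$$\phi_j+\int_{\phi_j}^\infty z_j(t)\,dt\ \ge\ \int_0^\infty z_j(t)\,dt\ =\ \sum_if_{ij}x_{ij}.$$

The draws can be fixed one at a time by the method of conditional expectations. ∎

*Proof of Theorem 1.1(a).* Apply Lemma 3.2 to an optimal solution, with $C'=C$. The number of copies is $O(k+q\log(k+q))$. If $k\le\log^2s$, then $q\log(k+q)=O(\log s\log\log s)$. Otherwise $q=O(\sqrt k)$, and this term is $O(k)$. ∎

**Solving the LP.** We now assume the hypotheses of Theorem 1.1(b). The next lemma is a variant of the approximate separation argument of [8], and is proved in Section 5.2.

LEMMA 3.3. *The following can be computed in polynomial time.*

*(i) Vectors $x_i\in\beta^{-1}P_i$, with explicit decompositions, such that $\sum_ix_{ij}\le1$ for all $j$ and $\sum_{i,j}f_{ij}x_{ij}\ge\mathrm{LP}-\frac12$.*

*(ii) For a given bin and set $A$, a fractional cover of $A$ of weight at most $2\chi_f(A)/\beta$.*

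Set $C'=\lceil8k+160qC/\beta\rceil$, and define a routine Pack$(A)$ as follows. It computes the cover in (ii). If the weight exceeds $2C/\beta$, it *rejects* $A$, and in that case $\chi(A)\ge\chi_f(A)>C$. Otherwise it uses Theorem 2.2 to partition $A$ into at most $C'$ feasible sets.

**Finding the Sizes.** The sizes in Theorem 2.1 came from an LP that we cannot solve directly. However, the rounding only needs sizes that are correct on the sets it actually produces.

*Proof of Theorem 1.1(b).* Compute $x$ by Lemma 3.3(i). Replace each bin by $\lceil1/\beta\rceil$ duplicates that share $x_i$ equally, which gives a feasible solution of (3.1) for the enlarged instance. Apply Lemma 3.2. The resulting value is an integer that is at least $\mathrm{OPT}-\frac12$, and hence at least OPT. The number of copies is

$$O\big((C'+q\log C')/\beta\big)=O(qC/\beta^2).$$

It remains to implement Theorem 3.1. For $z\in P_i$, define

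$$\mathcal Q(z)=\Big\{\pi\in[0,2]^{\operatorname{supp}z}\ :\ \sum_j\pi_jz_j^{\,q}\le2C,\quad\pi(A)\ge1\text{ whenever }\chi_i(A)>C\Big\}.$$

By Theorem 2.1, this convex set contains a cube of side $1/m$. Run the ellipsoid method on it, and call a query point a *guess* if it satisfies the box constraints and the sum constraint. A guess $\pi$ is *refuted* by a set $A$ with $\pi(A)<1$ and $\chi_i(A)>C$, which provides a separating hyperplane. By the volume bound, only polynomially many guesses can be refuted, and all guesses have polynomial bit length.

Start one such run for each vector $\sigma_i$, and at each scale start one for each vector $\pi_i$. Execute the proof of Theorem 3.1 with the current guesses. The bounds (3.3) hold for any guesses, so Lemma 3.1 applies. Its conditional failure probabilities are tail probabilities of sums of independent indicators, which can be computed by dynamic programming.

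The proof uses the remaining constraints of $\mathcal Q(z)$ only to partition the sets $R_i$ and $W_i$. For these we call Pack.

- If Pack rejects $R_i$, then $R_i$ refutes $\pi_i$. We obtain the next guess and repeat the current step.
- If Pack rejects $W_i$ at the end, then $W_i$ refutes $\sigma_i$. We obtain the next guess and restart the rounding.

There are polynomially many restarts. Between restarts, each step is repeated polynomially many times, and each attempt takes expected polynomial time. ∎

### 3.2 Applications

Many constraints have the form $\varphi(S)\le1$ for a monotone subadditive function $\varphi$. Suppose that among any $s$ disjoint subsets of a feasible set, one has $\varphi\le\frac12$. Then there is no $K(2,s)$ minor, since one such part from each of the two types would have a feasible union.

**Vector GAP.** Here each bin is a $d$-dimensional knapsack with its own item vectors. In each coordinate, at most one of several disjoint parts of a feasible set uses more than half of the capacity. So we may take $s=d+1$. For fixed $d$, the single-bin subproblem has a PTAS [9].

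COROLLARY 3.1. *For $d$-dimensional* GAP*, there is an assignment of value at least* LP *with $O(\log d\log\log d)$ copies of each bin. For fixed $d$, an assignment of value at least* OPT *with $O(\log^2d)$ copies can be found in expected polynomial time.*

**Norm Capacities.** Let item $j$ have a nonnegative vector $a_{ij}$, of any dimension, in bin $i$. A set $S$ is feasible when $\|\sum_{j\in S}a_{ij}\|_p$ is at most the capacity of the bin, where $1\le p<\infty$. The $p$-th power of the norm is superadditive on nonnegative vectors, so we may take $s=\lceil2^p\rceil$.

For $p=2$ and integer vectors, the single-bin subproblem has a convex quadratic constraint with nonnegative coefficients. Klimm, Pfetsch, Raber and Skutella [15] give a deterministic polynomial-time constant-factor approximation for it.

COROLLARY 3.2. *For $\ell_p$ capacities on nonnegative vectors of any dimension, there is an assignment of value at least* LP *with $O(p\log p)$ copies of each bin.*

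*For $p=2$ and integer vectors, an assignment of value at least* OPT *with $O(1)$ copies can be found in expected polynomial time. In the same setting, there is an expected polynomial-time $O(1)$-approximation for assigning all items so as to minimize $\max_i\|\sum_{j\in A_i}a_{ij}\|_2$.*

*Proof.* Only the last statement needs an argument. Give all items value 1, and perform a binary search on an integer bound $B$ for the squared norm. Whenever $B$ is at least the optimal squared norm, the algorithm assigns all items. By the triangle inequality, every load it produces has norm $O(\sqrt B)$. ∎

## 4 A Hardness Result

This section proves Theorem 1.2. Part (a) is immediate: if $K(k,s)\notin\mathcal C$, then no member of $\mathcal C$ has it as a minor. Part (b) follows from the two theorems below.

We use Feige's hardness result [5] in the form stated by Kapralov, Post and Vondrák [13, Section 2]. For all fixed $\lambda,\delta>0$, it is NP-hard to distinguish the following two cases for a family of subsets of a universe $V$. The family is divided into $G$ groups of $k$ sets each, and all sets have the same size $s$.

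- *Yes:* Some choice of one set from each group partitions $V$.
- *No:* Any $t\le\lambda G$ sets cover at most a $1-(1-1/G)^t+\delta$ fraction of $V$.

Here $k$ and $s$ are constants, so $G$ may be assumed to be large.

THEOREM 4.1. *For every integer $c\ge1$ and every $\epsilon>0$, it is NP-hard to find a $c$-fold assignment of value at least $(1-e^{-c}+\epsilon)\mathrm{OPT}$, even if every bin is an explicitly given cache and all values are 1.*

For $c=1$, the corresponding statement for distributed caching is proved in [8] under a stronger complexity assumption. The cyclic shift below is adapted from [13].

*Proof.* We may assume $\epsilon<1$. Take $\delta=\epsilon/3$ and $\lambda=\ln(1/\delta)$. Write the sets as $T_{v,\ell}$, with $v\in[G]$ and $\ell\in\mathbb Z_k$.

The items are the pairs in $\mathbb Z_k\times V$, and the first coordinate is the type. The bins are the pairs $(v,\rho)\in[G]\times\mathbb Z_k$. The items of type $a$ in bin $(v,\rho)$ are $\{a\}\times T_{v,a+\rho}$. Every bin is thus a copy of $K(k,s)$.

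In the Yes case, let $T_{v,\ell_v}$ be the chosen sets, and let bin $(v,\rho)$ take its items of type $\ell_v-\rho$. This assigns every item, so $\mathrm{OPT}=k|V|$.

In the No case, consider a $c$-fold assignment, and let $t_a$ be the number of bins that hold an item of type $a$. Then $\sum_at_a\le cGk$. The fraction of the items of type $a$ that are assigned is at most $1-(1-1/G)^{t_a}+\delta$. This also holds for $t_a>\lambda G$, because the bound is then at least 1. By concavity, the fraction of all items assigned is at most

$$1-(1-1/G)^{cG}+\delta\le1-e^{-c}+2\delta$$

for large $G$. An algorithm with the stated guarantee would distinguish the two cases. ∎

THEOREM 4.2. *For all $k\ge3$ and $s\ge4$, there is an instance whose bins are caches without a $K(k,s)$ minor, in which every $c$-fold assignment of value at least* LP *has $c\ge\max\{k-1,\frac12\log_2s\}$.*

*Proof.* We give one instance for each term. In both, all values are 1 and each bin accepts items of one type only. The LP assigns every item fully by letting each bin choose its type uniformly. An assignment of value LP must therefore assign all items.

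For the first term, let $t=k-1$ and $n>t(t-1)$. For each type $a\in[t]$ and each set $Y$ of $t$ bins, create an item of type $a$ that is available to the bins of $Y$. A bin with $t$ types has no $K(k,s)$ minor. If all items are assigned, each type is held by at least $n-t+1$ bins. Since $t(n-t+1)>(t-1)n$, some bin needs $t$ copies.

For the second term, let $r=\lfloor\log_2s\rfloor$. The bins are the points of $\mathbb F_2^r$, and there are $2^{r-1}$ types. For each type and each affine hyperplane $Y$, create an item of that type that is available to the bins of $Y$. Feasible sets have at most $2^r-1<s$ items, so there is no $K(k,s)$ minor.

The bins holding a given type must meet every affine hyperplane. Any $r$ points lie in one hyperplane and miss its complement, so at least $r+1$ bins hold each type. The average number of copies per bin is therefore at least $(r+1)/2$. ∎

The second construction does not depend on $k$, so it also applies when $k=2$. The first does not depend on $s$. Hence the lower bound $\Omega(k+\log s)$ holds for all $k,s\ge2$.

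## References

[1] É. Bamas, P. Garg, and L. Rohwedder. The submodular Santa Claus problem in the restricted assignment case. In *ICALP*, 2021.

[2] N. Bansal, A. Caprara, and M. Sviridenko. A new approximation method for set covering problems, with applications to multidimensional bin packing. *SIAM Journal on Computing*, 39(4), 2009.

[3] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6), 2011.

[4] R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *SODA*, 2000.

[5] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 1998.

[6] U. Feige. On allocations that maximize fairness. In *SODA*, 2008.

[7] U. Feige and J. Vondrák. Approximation algorithms for allocation problems: Improving the factor of 1−1/e. In *FOCS*, 2006.

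[8] L. Fleischer, M. X. Goemans, V. S. Mirrokni, and M. Sviridenko. Tight approximation algorithms for maximum general assignment problems. In *SODA*, 2006.

[9] A. M. Frieze and M. R. B. Clarke. Approximation algorithms for the m-dimensional 0–1 knapsack problem: Worst-case and probabilistic analyses. *European Journal of Operational Research*, 15(1), 1984.

[10] A. Ganz Rozenman, A. Kulik, R. Schwartz, and M. Singh. A Poisson process for submodular maximization. arXiv:2605.03071, 2026.

[11] D. G. Harris and A. Srinivasan. The Moser–Tardos framework with partial resampling. *Journal of the ACM*, 66(5), 2019.

[12] N. J. Kalton and J. W. Roberts. Uniformly exhaustive submeasures and nearly additive set functions. *Transactions of the AMS*, 278(2), 1983.

[13] M. Kapralov, I. Post, and J. Vondrák. Online submodular welfare maximization: Greedy is optimal. In *SODA*, 2013. arXiv:1204.1025.

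[14] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *Journal of the ACM*, 49(5), 2002.

[15] M. Klimm, M. E. Pfetsch, R. Raber, and M. Skutella. Packing under convex quadratic constraints. arXiv:1912.00468, 2019.

[16] T. Leighton, C.-J. Lu, S. Rao, and A. Srinivasan. New algorithmic aspects of the Local Lemma with applications to routing and partitioning. *SIAM Journal on Computing*, 31(2), 2001.

[17] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[18] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

[19] R. A. Moser and G. Tardos. A constructive proof of the general Lovász Local Lemma. *Journal of the ACM*, 57(2), 2010.

[20] R. Pagh and F. F. Rodler. Cuckoo hashing. *Journal of Algorithms*, 51(2), 2004.

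[21] D. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 62(3), 1993.

[22] K. Varadarajan. Weighted geometric set cover via quasi-uniform sampling. In *STOC*, 2010.

## 5 Appendix

### 5.1 Proof of Lemma 3.1

We use the Local Lemma in the form of Moser and Tardos [19]. Suppose that finitely many bad events are determined by independent variables, and that each bad event $B$ has a weight $w_B\in(0,1)$ with

$$\Pr[B]\le w_B\prod_{B'}(1-w_{B'}).$$

The product is over the other bad events that share a variable with $B$. Then some outcome avoids all bad events. Resampling finds one after at most $\sum_Bw_B/(1-w_B)$ steps in expectation.

*Influences.* Let $\mu_\gamma$ be the size of claim $\gamma$ at its owner. Let $\Lambda_i$ be the total size of the failed claims owned by bin $i$, so that $\mathbf E[\Lambda_i]\le D^{-12}$. Changing $Z_v$ changes $\Lambda_i$ by at most

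$$a_{iv}=\sum_{\gamma\text{ owned by }i,\ v\in U(\gamma)}\mu_\gamma .$$

The row and column sums of this matrix satisfy

$$\sum_va_{iv}\le D^2,\qquad\sum_ia_{iv}=\sum_{\gamma:\,v\in U(\gamma)}\mu_\gamma\le\sum_{\gamma:\,v\in U(\gamma)}\mu_{v\gamma}\le D .$$

The column bound is the reason for choosing as owner a bin of smallest size.

For $r\ge0$, define

$$\theta_r=2^{-r}D^{-4},\qquad V_{i,r}=\{v:a_{iv}>\theta_r\},\qquad\nu_{i,r}=|V_{i,r}|.$$

For each $v$, the thresholds $\theta_r$ that are below $a_{iv}$ sum to at most $2a_{iv}$. The row bound therefore gives

$$\theta_r\nu_{i,r}\le D^2,\qquad\sum_r\theta_r\nu_{i,r}\le2D^2 .\tag{5.1}$$

By the column bound, each $v$ lies in $V_{i,r}$ for at most $D/\theta_r$ bins $i$.

Let $\Lambda_{i,r}=\mathbf E[\Lambda_i\mid Z_v,\ v\in V_{i,r}]$. We let $r$ range up to the first index $R$ at which $\theta_R$ is below every positive $a_{iv}$. Then $\Lambda_{i,R}=\Lambda_i$.

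*Bad events.* Put

$$\kappa=D^{-6},\qquad w_r=4^{-r-1}D^{-11},\qquad\delta_{i,r}=\theta_r\sqrt{2\nu_{i,r}\big(\kappa\nu_{i,r}+\ln(1/w_r)\big)} .$$

The bad event $B_{i,0}$ is $\Lambda_{i,0}\ge\frac12$. For $r\ge1$, the bad event $B_{i,r}$ is $\Lambda_{i,r}-\Lambda_{i,r-1}>\delta_{i,r}$. The event $B_{i,r}$ depends only on the variables indexed by $V_{i,r}$, and we give it weight $w_r$.

The events that involve any one variable have total weight at most $\sum_r(D/\theta_r)w_r\le\kappa/2$. Since $1-w\ge e^{-2w}$ for $w\le\frac12$, it suffices to show that

$$\Pr[B_{i,r}]\le w_re^{-\kappa\nu_{i,r}} .\tag{5.2}$$

For $r=0$, (5.1) gives $\kappa\nu_{i,0}\le1$. Markov's inequality gives $\Pr[B_{i,0}]\le2D^{-12}$, which is at most $w_0/e$ when $D\ge8e$.

For $r\ge1$, the event is empty if $\nu_{i,r}=0$. Otherwise, condition on the variables indexed by $V_{i,r-1}$. Then $\Lambda_{i,r}$ has mean $\Lambda_{i,r-1}$. It depends on at most $\nu_{i,r}$ further variables, each of which changes it by at most $2\theta_r$. The bounded differences inequality [18] gives

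$$\Pr[B_{i,r}]\le\exp\Big(-\frac{\delta_{i,r}^2}{2\theta_r^2\nu_{i,r}}\Big)=w_re^{-\kappa\nu_{i,r}} .$$

This proves (5.2).

*The resulting loads.* By (5.1),

$$\sum_{r\ge1}\delta_{i,r}\le\sqrt{2\kappa}\sum_r\theta_r\nu_{i,r}+D\sum_r\sqrt{2\theta_r\ln(1/w_r)}=O\Big(\frac{\sqrt{\ln D}}D\Big).$$

This is less than $\frac14$ when $D_0$ is large enough. If no bad event occurs, then $\Lambda_i<\frac12+\frac14<1$ for every bin $i$.

For the algorithm, round each $\delta_{i,r}$ up to a rational number, adding at most $2^{-r-3}$. This preserves (5.2) and the conclusion $\Lambda_i<1$. The index $R$ is polynomial in the input length, and each bad event can be tested using the conditional failure probabilities. The expected number of resampling steps is at most $n\sum_r2w_r\le n$. ∎

### 5.2 Proof of Lemma 3.3

For (i), consider the configuration LP in which each bin may use total weight $1/\beta$. Its dual is

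$$\min\Big\{\beta^{-1}\sum_iy_i+\sum_j\lambda_j\ :\ y_i\ge\sum_{j\in S}(f_{ij}-\lambda_j)\ \ \forall i,\ \forall S\in\mathcal I_i,\quad y,\lambda\ge0\Big\}.$$

Add the constraint that the objective is at most a target $t$, and run the ellipsoid method [17]. To separate, run the single-bin algorithm on the items with $f_{ij}>\lambda_j$, using the weights $f_{ij}-\lambda_j$.

If no violated constraint is found, then $(y/\beta,\lambda)$ is feasible for the dual of the ordinary configuration LP, and so $t\ge\mathrm{LP}$. Hence every run with $t<\mathrm{LP}$ ends with polynomially many constraints that certify infeasibility.

Binary search finds a target $t\ge\mathrm{LP}-\frac12$ with such a certificate. By duality, the primal restricted to the sets in the certificate has value at least $t$. We solve this restricted program.

For (ii), we may assume that $A$ is nonempty. The dual maximizes $w(A)$ over $w\ge0$, subject to $w(S)\le1$ for all feasible $S\subseteq A$. If the single-bin algorithm finds no violated constraint, then $\beta w$ is feasible, and so $w(A)\le\chi_f(A)/\beta$.

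Every target above $\chi_f(A)/\beta$ is therefore certified to be unattainable by polynomially many sets. By duality, these sets support a fractional cover whose weight is at most the target. Since $\chi_f(A)\ge1$, trying the targets $2,4,8,\dots$ in turn gives a cover of weight at most $2\chi_f(A)/\beta$. ∎
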